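# Infinitely deep residual networks are identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network of fixed width, with independent Gaussian parameters of variance inversely proportional to the depth, converges to a diffusion driven by Brownian weights. We ask how much of the network survives in the limiting function. For every width of at least 12, we prove that one scalar output, as a function of the input, almost surely determines the whole path of weights and biases, and hence every hidden layer. This holds for every Lipschitz activation whose two asymptotes have different slopes, including ReLU, ELU, softplus, GELU and swish. For analytic activations any open set of inputs suffices. As a consequence, Bayesian inference from noisy scalar labels recovers the hidden layers of a deep finite network, to any fixed accuracy, from a number of observations that does not grow with the depth.

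## 1 Introduction

A distribution on the parameters of a neural network induces a prior on functions. At infinite width this prior is a Gaussian process (Neal, 1995), and individual weights are averaged out. Peluchetti and Favaro (2020) found a counterpart at infinite depth. If the parameters of a residual network (ResNet) with $L$ layers have size $L^{-1/2}$, its layers converge to the solution of a stochastic differential equation (SDE). They showed that the limit depends on its input, stays random, and does not make different outputs perfectly correlated.

These properties leave open whether depth itself survives the limit. In the tanh model of their experiments all three hold, yet the SDE is linear, so the infinitely many layers amount to one affine map. For nonlinear limits one would like to know what the function retains of the layers that computed it. This decides whether hidden representations can be learned from data at all.

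At finite depth the question is that of identifiability, studied by Fefferman (1994), Rolnick and Kording (2020), Grillo and Montúfar (2026) and Dahlgren et al. (2026), among others. These results concern a fixed finite architecture and do not pass to the limit, where each layer has a vanishing effect. For example, the corners that reveal individual ReLU units disappear (Lemma A.1). For feedforward networks, the experiments of Grigsby et al. (2023) indicate that identifiability becomes rare as depth grows.

Our main result is that the diffusion limit loses nothing. For width at least 12 and any rectifier-type activation, the scalar function computed by the network determines all its parameters at all depths. The prior on functions is therefore isomorphic to the prior on parameters. We deduce that, under the prior, the posterior of a finite ResNet recovers the hidden layers as depth and sample size grow, with no condition relating the two.

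Section 2 recalls the diffusion limit. Section 3 states the results and Section 4 discusses their scope. The Supplementary Material (SM) contains the proofs and further related work.

*Notation:* $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of vectors or matrices; $\|\cdot\|_p$ is the $L^p$ norm of a random variable; $e_j$ are the coordinate vectors, $\mathbf 1$ is a vector of ones and $\mathrm I$ is the identity; for a map $h$, $h^j$ is its $j$-th component and $\partial h$ its Jacobian; $[n]$ is the line spanned by $n$; $W_{s,t}=W_t-W_s$.

## 2 Preliminaries

Fix the width $D$ and let $\Delta t=1/L$. We consider the ResNet of Peluchetti and Favaro (2020),
$$x^L_{t+\Delta t}=x^L_t+\phi\big(\Delta W_t\,\psi(x^L_t)+\Delta b_t\big),\qquad x^L_0=z\in\mathbb R^D, \tag{1}$$
for $t=0,\Delta t,\dots,1-\Delta t$. The activations $\phi,\psi$ act element-wise, and $\Delta W_t,\Delta b_t$ are the increments of the following processes.

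**Assumption 2.1 (Parameter distribution).** $W=\sigma_wD^{-1/2}B^W$ and $b=\sigma_bB^b$, where $\sigma_w,\sigma_b>0$ and $B^W,B^b$ are independent standard Brownian motions (BMs) in $\mathbb R^{D\times D}$ and $\mathbb R^D$. The output parameters $(c,c_0)\in\mathbb R^D\times\mathbb R$ are independent of $(W,b)$, and $c\neq0$ almost surely.

**Assumption 2.2 (Non-explosive blocks).** The function $\psi$ is Lipschitz, $\phi$ is continuous, and $\phi(u)=u+O(|u|^3)$ as $u\to0$.

The identity and tanh are admissible choices of $\phi$. As $L\to\infty$, (1) converges to the solution of the Itô equation
$$dx_t=dW_t\,\psi(x_t)+db_t,\qquad x_0=z \tag{2}$$
(see SM A.8). The functions computed by the finite and the infinite network are
$$f^L(z)=\langle c,x_1^L(z)\rangle+c_0,\qquad f(z)=\langle c,x_1(z)\rangle+c_0 .$$

Besides standard stochastic calculus we use two classical results.

**(K)** (Kunita, 1990, Chapter 4.) For an SDE with Lipschitz coefficients, the solution $X_{s,t}(y)$ started from $y$ at time $s$ has a version which is a flow of homeomorphisms. It is locally Hölder in $(s,t,y)$ of every order below $1/2$, and $\|\sup_t|X_{0,t}(y)-X_{0,t}(y')|\|_p\le C_p|y-y'|$. If the coefficients are smooth with bounded derivatives, the maps are smooth and their derivatives solve the differentiated equation.

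**(C)** (Schneider, 2014, Section 3.5.) A finite even measure $\nu$ on the unit sphere is determined by the function $v\mapsto\int|\langle n,v\rangle|\,\nu(dn)$.

For random elements of Polish spaces, we say that $U$ *determines* $V$ if $V$ is almost surely equal to a Borel function of $U$. Equivalently, two conditionally independent copies of $V$ given $U$ agree almost surely.

## 3 Residual network identifiability

### 3.1 Activation functions

**Assumption 3.1 (Two asymptotes).** There are real numbers $\alpha_+\neq\alpha_-$ and $\beta_+,\beta_-$ such that $\psi(u)-\alpha_\pm u\to\beta_\pm$ as $u\to\pm\infty$.

This holds for ReLU, leaky ReLU, ELU, SELU, softplus, GELU, swish and Mish. The last four are real-analytic.

### 3.2 Identifiability of diffusion limits

The following is our main result. All proofs are in SM A.

**Theorem 3.1.** *Let $D\ge12$ and let Assumptions 2.1, 2.2 and 3.1 hold. Then $f$ determines $\big((W_t,b_t)_{t\in[0,1]},c,c_0\big)$. If $\psi$ is real-analytic, so does the restriction of $f$ to any fixed non-empty open set.*

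In particular $f$ determines $x_t(z)$ for all $t$ and $z$.

The proof passes through the behavior of the network on large inputs. Let $\rho(u)=\alpha_+u$ for $u>0$ and $\rho(u)=\alpha_-u$ for $u\le0$. Let $X_{s,t}$ be the flow of
$$dX_t=dW_t\,\rho(X_t), \tag{3}$$
and put $X_t=X_{0,t}$ and $\mathcal O=\{z:\rho(z)\neq0\}$. Primes denote objects built from a second path $W'$.

**Theorem 3.2.** *Let $D\ge12$ and $\alpha_+\ne\alpha_-$. There is a set $\Omega_0$ of weight paths, of probability one, with the following property. If $W,W'\in\Omega_0$, $c,c'\neq0$ and $\langle c,X_1\rangle=\langle c',X'_1\rangle$ on $\mathcal O$, then $W=W'$ and $c=c'$.*

Call the hypersurface $\{z\in\mathcal O:X^j_t(z)=0\}$ the *fold* of unit $j$ at depth $t$. No single fold produces a corner, but together they make the gradient of the output rough. The proof of Theorem 3.2 has four parts.

1. The directional roughness of this gradient reveals the tangent planes of all folds, without their labels $(t,j)$.
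2. Over any fixed two-dimensional plane of inputs, the folds we need are tangent to no other fold. The tangent planes can thus be sorted into individual folds. The width bound comes from this step.
3. The Brownian motion of the folds reveals their depth and their internal coordinates.
4. These data determine the weights.

### 3.3 Bayesian inference

Fix a depth $L\le\infty$, with $f^\infty=f$. Draw a network from the prior and observe
$$y_i=f^L(z_i)+\varepsilon_i,\qquad i=1,\dots,n.$$
The inputs $z_i$ are i.i.d. with law $P_Z$, and the errors are i.i.d. centered Gaussian. Parameters, inputs and errors are independent.

For a test input $z$, let $\Theta^L$ consist of $c$, $c_0$ and the paths $W_t,b_t,x^L_t(z)$. For finite $L$ these paths are linearly interpolated from the grid. We measure $\Theta^L$ in the supremum norm. Let $\widetilde\Theta^{L}_n$ be the same object for a network drawn from the posterior given $(z_i,y_i)_{i\le n}$.

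**Theorem 3.3.** *Let the assumptions of Theorem 3.1 hold. Suppose that $P_Z$ has full support, or that $\psi$ is real-analytic and the support of $P_Z$ has an interior point. For every $z$ and $\epsilon>0$ there is $N$ such that*
$$\Pr\big(\|\widetilde\Theta^L_n-\Theta^L\|>\epsilon\big)\le\epsilon\qquad\text{for all }n\ge N\text{ and all }N\le L\le\infty .$$

The number of parameters may thus exceed the sample size by an arbitrary factor. What is recovered is the trajectory of hidden layers and the partial sums of the parameters over depth.

### 3.4 Qualitative properties

*Affine activations:* the condition $\alpha_+\ne\alpha_-$ cannot simply be dropped. For $\psi(u)=u$, the maps $x_t$ form an elliptic diffusion on the affine group. The pair $(x_{1/2},x_1)$ then has a joint density, so $x_1$ does not determine $x_{1/2}$.

*Role of randomness:* identifiability fails for general weight paths. The maps $x\mapsto x+\psi(x_1)e_2$ and $x\mapsto x+\psi(x_1)e_3$ commute. Increasing $W^{21}$ and then $W^{31}$ therefore gives the same function as the reverse order.

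*Other parameter distributions:* Theorem 3.1 holds under any law absolutely continuous with respect to the prior. By the Cameron–Martin theorem this includes weights and biases with constant drifts.

*Input domain:* for ReLU an arbitrary open set does not suffice. On a ball whose closure lies in the open negative orthant, with positive probability $x_t(z)=z+b_t$ for all $t$, whatever $W$ is.

*Input layers:* both Theorem 3.1 and Theorem 3.3 remain true when the network is preceded by a known surjective linear layer.

## 4 Discussion

We have shown that the passage from a rectifier ResNet to its diffusion limit preserves the whole weight path, and that this path can be inferred from scalar observations.

The results have several limits. We do not claim that width 12 is optimal. Activations $\psi$ with equal asymptotic slopes, such as tanh, are not covered. Neither are blocks with $\phi''(0)\neq0$ or unknown input layers. Theorem 3.3 holds in probability under the prior, and it gives neither a rate nor an efficient algorithm. Finding the dependence of $N$ on $\epsilon$ is the natural next problem.

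## References

- Bailleul, I. and Diehl, J. (2015). The inverse problem for rough controlled differential equations. *SIAM J. Control Optim.*
- Boedihardjo, H., Geng, X., Lyons, T. and Yang, D. (2016). The signature of a rough path: uniqueness. *Adv. Math.*
- Chacon, R. V., Le Jan, Y., Perkins, E. and Taylor, S. J. (1981). Generalised arc length for Brownian motion and Lévy processes. *Z. Wahrsch. Verw. Gebiete.*
- Dahlgren, I., Marchetti, G. L. and Kohn, K. (2026). Polynomial residual networks are generically identifiable. arXiv:2610.33738.
- Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications.*
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana.*
- Friz, P. and Shekhar, A. (2013). Doob–Meyer for rough paths. *Bull. Inst. Math. Acad. Sinica.*
- Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations.*
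- Grigsby, J. E., Lindsey, K. and Rolnick, D. (2023). Hidden symmetries of ReLU networks. *ICML.*
- Grillo, M. and Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Hayou, S. (2023). On the infinite-depth limit of finite-width neural networks. *TMLR.*
- Kunita, H. (1990). *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press.
- Le Jan, Y. and Qian, Z. (2013). Stratonovich's signatures of Brownian motion determine Brownian sample paths. *Probab. Theory Related Fields.*
- Marion, P., Fermanian, A., Biau, G. and Vert, J.-P. (2025). Scaling ResNets in the large-depth regime. *JMLR.*
- Neal, R. M. (1995). *Bayesian Learning for Neural Networks.* PhD thesis, University of Toronto.
- Peluchetti, S. and Favaro, S. (2020). Infinitely deep neural networks as diffusion processes. *AISTATS.*
- Rolnick, D. and Kording, K. (2020). Reverse-engineering deep ReLU networks. *ICML.*
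- Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd edition. Cambridge University Press.

# Supplementary Material

## A Proofs

In A.1–A.7 we multiply $\psi$ by $\sigma_wD^{-1/2}$, so that $W$ is a standard BM. We also assume $\alpha_+\neq0$. Otherwise we change the signs of $x,b,c$ and replace $\psi(u)$ by $-\psi(-u)$, which exchanges the slopes.

By uniqueness and continuity, $X_{s,t}$ is positively homogeneous and fixes every point outside $\mathcal O$. Hence it maps $\mathcal O$ onto itself. Constants in pathwise bounds may be random.

### A.1 Regularity of the flow

Let $\Lambda_t(z)$ be the diagonal matrix with entries $\rho'(X^j_t(z))$, where $\rho'(0)=\alpha_-$. For $z\in\mathcal O$ define $J_t(z),K_t(z)$ by
$$dJ=dW\Lambda J,\qquad dK=-K\,dW\Lambda+K\Lambda^2dt,\qquad J_0=K_0=\mathrm I. \tag{4}$$
Since $dW\Lambda\,dW=\Lambda\,dt$, Itô's formula gives $KJ=\mathrm I$. Since $\Lambda$ is bounded, all moments of $\sup_t(|J_t|+|K_t|)$ are bounded uniformly in $z$.

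**Lemma A.1.** *Almost surely:*

*(a) $J$ and $K$ are locally Hölder on $[0,1]\times\mathcal O$ of every order below $1/2$, and $\partial X_t=J_t$. Thus each $X_{s,t}$ is a $C^1$ diffeomorphism of $\mathcal O$, with Jacobian continuous in $(s,t,y)$.*

*(b) Uniformly over $s\le t$ and $y$ in a compact set,*
$$X_{s,t}(y)=y+W_{s,t}\,\rho(y)+O\big((t-s)^{3/4}\big).$$

*Proof.* (a) Let $z,z'$ range over a compact subset of $\mathcal O$. The function $\rho^2$ has a Lipschitz derivative, so Itô's formula gives
$$d|\rho(X)|^2=2\langle\Lambda\rho(X),dW\rho(X)\rangle+\operatorname{Tr}(\Lambda^2)\,|\rho(X)|^2dt .$$
Hence $\log|\rho(X)|$ has bounded coefficients, and $\sup_t|\rho(X_t)|^{\pm1}$ has bounded moments.

The martingale $X^j$ has bracket $|\rho(X)|^2dt$. By Tanaka's formula, its local times have moments bounded uniformly in the level. The occupation formula and Hölder's inequality give
$$\Big\|\int_0^1\mathbb 1\{|X^j_t(z)|\le\delta\}\,dt\Big\|_p\le C_p\delta. \tag{5}$$
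If $\Lambda_t(z)\ne\Lambda_t(z')$, then either some $|X^j_t(z)|\le\delta$ or $|X_t(z)-X_t(z')|>\delta$. Take $\delta=|z-z'|^{1-\eta}$. By (5), (K) and Markov's inequality,
$$\Big\|\int_0^1|\Lambda_t(z)-\Lambda_t(z')|^2dt\Big\|_p\le C_{p,\eta}|z-z'|^{1-\eta}.$$
The Burkholder–Davis–Gundy (BDG), Hölder and Gronwall inequalities applied to (4) now give
$$\|J_t(z)-J_s(z')\|_p\le C\big(|t-s|^{1/2}+|z-z'|^{(1-\eta)/2}\big),$$
and the same for $K$. Kolmogorov's criterion gives Hölder versions, which we use from now on.

To identify $J$, mollify $\rho$. The resulting smooth flows converge to $X_t(z)$ in every $L^p$. By (5), $X_t^j(z)\ne0$ for almost every $t$, so their matrices $\Lambda$ converge boundedly in measure. Their Jacobians therefore converge to $J_t(z)$ in $L^2$, with bounds uniform in $z$. Thus $J_t$ is the distributional derivative of $X_t$ for rational $t$. By continuity it is the classical derivative for all $t$. Finally $X_{s,t}=X_t\circ X_s^{-1}$.

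(b) The remainder $\int_s^tdW_u\,\big(\rho(X_{s,u}(y))-\rho(y)\big)$ has $L^p$ norm $O(t-s)$. Consider a grid of mesh $2^{-3N}$ in $(s,t,y)$. By Markov's inequality with large $p$ and Borel–Cantelli, for all large $N$ the remainder is at most $2^{-3N/4}$ at grid points with $t-s\le2^{1-N}$. The remainder is $1/3$-Hölder by (K). When $2^{-N-1}<t-s\le2^{-N}$, moving to the grid thus costs only $O(2^{-N})$. ∎

### A.2 Comparing two Brownian paths

The paths in Theorem 3.2 need not be semimartingales in a common filtration, so we compare them pathwise.

Let $\theta$ be an increasing homeomorphism between subintervals of $[0,1]$, and let $t_*$ be an interior point of its domain. Call $G(s,t)$ *negligible at $t_*$* if for every $\eta>0$ there is a bounded nondecreasing function $\omega$ such that, for all $s<t$ near $t_*$,
$$|G(s,t)|\le\eta\big(|W_{s,t}|+|W'_{\theta(s),\theta(t)}|\big)+(\omega(t)-\omega(s))^{3/4}.$$

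**Lemma A.2.** *For $W,W'$ in a set of probability one, the following holds for all $\theta$, $t_*$ and matrices $A$ and $A'\neq0$. If $\langle A,W_{s,t}\rangle-\langle A',W'_{\theta(s),\theta(t)}\rangle$ is negligible at $t_*$, then $\theta$ is differentiable at $t_*$ and $|A|^2=\dot\theta(t_*)|A'|^2$.*

*Proof.* Let $N_\epsilon(G,I)$ be the largest number of non-overlapping intervals $[s,t]\subset I$ with $|G(s,t)|\ge\epsilon$. Put
$$[G]_I=\Big(\limsup_{\epsilon\downarrow0}\epsilon^2N_\epsilon(G,I)\Big)^{1/3}.$$
We have $N_\epsilon(G+G',I)\le N_{a\epsilon}(G,I)+N_{(1-a)\epsilon}(G',I)$. Optimizing over $a\in(0,1)$ gives $[G+G']_I\le[G]_I+[G']_I$. Moreover $[G]_I$ is monotone in $|G|$, is invariant under time changes, and satisfies $[\eta G]_I=\eta^{2/3}[G]_I$. It vanishes for $G=(\omega(t)-\omega(s))^{3/4}$, because then $N_\epsilon=O(\epsilon^{-4/3})$.

For the increments of a scalar BM, $N_\epsilon$ is attained by restarting whenever the range reaches $\epsilon$. The waiting times are i.i.d., with mean proportional to $\epsilon^2$ and variance proportional to $\epsilon^4$. Apply Chebyshev's inequality and Borel–Cantelli along $\epsilon=1/N$, and then monotonicity in $\epsilon$. For a universal $\kappa>0$ this gives, almost surely,
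$$[\langle A,W_{\cdot,\cdot}\rangle]_I=(\kappa|A|^2|I|)^{1/3}$$
for all rational $A$ and $I$. Monotonicity and subadditivity extend this to all $I$ and $A$, and give $[\,|W_{\cdot,\cdot}|\,]_I\le C|I|^{1/3}$.

Now let intervals $I\ni t_*$ shrink to $t_*$, and put $q=(|\theta(I)|/|I|)^{1/3}$. The hypothesis gives
$$\big||A|^{2/3}-q|A'|^{2/3}\big|\le o(1)(1+q).$$
Hence $q^3\to|A|^2/|A'|^2$. ∎

**Lemma A.3.** *Almost surely the following holds. If $z(a)$ is a Lipschitz curve in $\mathcal O$, $\tau(a)$ is continuous, and $X^j_{\tau(a)}(z(a))=0$ for all $a$, then $\tau$ is constant.*

*Proof.* Otherwise, after reversing the curve if necessary, $\tau(a_0)<\tau(a_1)$ for some $a_0<a_1$. For $s\in(\tau(a_0),\tau(a_1))$ let $a(s)$ be the first $a\ge a_0$ with $\tau(a)=s$. This function is increasing. Put $z_s=z(a(s))$ and $y_s=X_s(z_s)$. For $s<t$,
$$|X^j_{s,t}(y_s)|=|X^j_t(z_s)-X^j_t(z_t)|\le C(a(t)-a(s)).$$
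Let $t_*$ be a continuity point of $a(\cdot)$. The $j$-th coordinate of $y_s$ is zero, so Lemma A.1(b) shows that $e_j^\top W_{s,t}\,\rho(y_{t_*})$ is negligible at $t_*$. Since $\rho(y_{t_*})\ne0$, this contradicts Lemma A.2 with $W'=W$, $\theta=\mathrm{id}$ and $A=0$. ∎

### A.3 The output reveals the tangent planes of the folds

Let $\Gamma=\{(u,z,j):u\in[0,1],\ z\in\mathcal O,\ X^j_u(z)=0\}$. On $\Gamma$ write $n=\nabla X^j_u(z)$, and define
$$\mathcal N=\{(z,[n]):(u,z,j)\in\Gamma\}.$$
Let $m$ be the measure on $\Gamma$ given, for each $j$, by $(\alpha_+-\alpha_-)^2du$ times surface area on the fold. It has full support, as one sees by parametrizing the fold by $X_u^{-1}$. For $v\in\mathbb R^D$ put
$$dm_v=\frac{|\langle n,v\rangle|}{|n|}\,dm,\qquad M_t(z)=K_t(z)J_t(z+\epsilon v)-\mathrm I .$$

**Lemma A.4.** *Along a deterministic sequence $\epsilon\downarrow0$, almost surely, for all rational $v$, all $s,t\in[0,1]$ and all continuous compactly supported matrix fields $A,A'$ on $\mathcal O$,*
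$$\frac1\epsilon\int\langle A,M_s\rangle\langle A',M_t\rangle\,dz\;\longrightarrow\;\int_{\Gamma\cap\{u\le s\wedge t\}}\langle K_u^\top An,K_u^\top A'n\rangle\,dm_v. \tag{6}$$
*Moreover the integral of $\epsilon^{-1}|M_t|^2$ over a compact subset of $\mathcal O$ is bounded uniformly in $t$ and small $\epsilon$.*

*Proof.* Put $H_u(z)=(\Lambda_u(z+\epsilon v)-\Lambda_u(z))J_u(z+\epsilon v)$. By (4),
$$dM=K\,dW\,H-K\Lambda H\,du .$$
The $j$-th row of $H_u$, written as a vector $H^j_u$, equals $\pm(\alpha_+-\alpha_-)\nabla X_u^j(z+\epsilon v)$ on the slab where exactly one of $X^j_u(z)$ and $X^j_u(z+\epsilon v)$ is positive. It vanishes elsewhere.

Uniformly on compact sets, $X^j_u(z+\epsilon v)=X^j_u(z)+\epsilon\langle\nabla X^j_u(z),v\rangle+o(\epsilon)$. The change of variables $y=X_u(z)$ then shows two things. First, the slab has locally volume $O(\epsilon)$, uniformly in $u$. Second, $\epsilon^{-1}dz$ on the slab converges vaguely to $|\langle n,v\rangle|/|n|$ times surface area on the fold.

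Fix deterministic $A,A',s,v$. Put $N_t=\langle A,M_{s\wedge t}\rangle$ and $N'_t=\langle A',M_t\rangle$, and integrate
$$N_tN'_t=[N,N']_t+\int_0^tN\,dN'+\int_0^tN'\,dN$$
against $\epsilon^{-1}dz$. The bracket is
$$[N,N']_t=\sum_j\int_0^{s\wedge t}\langle K_u^\top AH^j_u,K_u^\top A'H^j_u\rangle\,du .$$
By the two facts above and dominated convergence, its contribution tends to the right side of (6), uniformly in $t$.

By the stochastic Fubini theorem, the other two terms contribute integrals against $dW_u$ and $du$. Their integrands are bounded by
$$C\sup|M|\cdot\epsilon^{-1}\!\int|H_u|\,dz\le C\sup|M|,$$
where $z$ ranges over the supports of $A,A'$. This tends to zero almost surely, by continuity of $J$. These terms therefore vanish uniformly in $t$, in probability.

Pass to a subsequence along which the convergence is almost sure for all rational $s,v$ and a countable dense family of fields. Include in this family cutoff functions times matrix units. The case $s=1$ gives (6) for equal times, uniformly, and hence the stated bound. The bound extends the convergence to all $A,A'$. We now have (6) for equal times and for rational $s\le t$. For the latter it follows that locally $\limsup\epsilon^{-1}\int|M_t-M_s|^2dz\le C(t-s)$. Cauchy–Schwarz then extends (6) to all $s\le t$, and symmetry gives the rest. ∎

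**Lemma A.5.** *Let $W,W'$ satisfy Lemmas A.1 and A.4. If $\langle c,X_1\rangle=\langle c',X_1'\rangle$ on $\mathcal O$ with $c,c'\ne0$, then $\mathcal N=\mathcal N'$.*

*Proof.* Let $F=\langle c,X_1\rangle$. Then $\nabla F=J_1^\top c\neq0$ and $\nabla F(z+\epsilon v)-\nabla F(z)=M_1^\top\nabla F(z)$. For $\chi\in C_c(\mathcal O)$, apply (6) with $A=A'=\chi\,\nabla F\,e_i^\top$ and sum over $i$:
$$\frac1\epsilon\int\chi^2|\nabla F(z+\epsilon v)-\nabla F(z)|^2dz\to\int_\Gamma\chi^2|K_u^\top\nabla F|^2|n|^2\,dm_v .$$
The left side depends only on $F$. By (C), so does the image of the measure $|K_u^\top\nabla F|^2|n|^2dm$ under $(u,z,j)\mapsto(z,[n])$. This map is continuous and proper, and the density is positive. The support of the image is therefore $\mathcal N$. ∎

### A.4 Absence of tangencies

**Lemma A.6.** *Fix an affine two-dimensional plane $P$. Almost surely, for all $z\in P\cap\mathcal O$ and $(t,j)\ne(s,k)$, if $X_t(z)$ has at least ten positive coordinates then $[\nabla X^j_t(z)]\neq[\nabla X^k_s(z)]$.*

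*Proof.* For $s=t$ this follows from the invertibility of $J_t$. For $s\neq t$ put
$$w_t=e_k^\top J_s(z)K_t(z),\qquad\nu_t=\rho(X_t(z))/|\rho(X_t(z))| .$$
If the two lines agree, $w_t$ is a multiple of $e_j^\top$. Choose a set $S$ of nine positive coordinates with $j\notin S$, and denote restriction to $S$ by a superscript. Then $w_t^S=0$. Also $|\nu_t^S|<1$, because a tenth coordinate is positive.

*Reduction.* Fix $k$, $S$, $\delta>0$, a compact square $P_0\subset P\cap\mathcal O$ and disjoint compact intervals $I,I'\subset[0,1]$. For $a>0$, let $I_a$ consist of the points of $I$ at distance at least $a$ from the endpoint facing $I'$. Let $G(z)$ be the event that, for all $u\in I$, the coordinates in $S$ of $X_u(z)$ are positive and $|\nu_u^S|^2<1-\delta$. By a countable union, it suffices to exclude triples $(z,s,t)\in P_0\times I'\times I_a$ for which $G(z)$ holds and $w^S_t=0$. Define
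$$p_a(\epsilon)=\sup_{(z,s,t)\in P_0\times I'\times I_a}\Pr\big(G(z),\ |w_t^S|\le\epsilon\big).$$

*Conditioning on the trajectory.* Fix such a triple and $\epsilon<a/2$. Let $u\in I_{a/2}$ lie at distance $\epsilon$ from $t$, in the direction of $s$. Let $\Delta$ be the interval between $u$ and $t$, and put $Z=\int_\Delta dW\Lambda$.

Complete $\nu$ to an orthogonal matrix $(\nu,E)$, with $E$ a Borel function of $\nu$. By Lévy's characterization, $B^\parallel=\int dW\,\nu$ and $B^\perp=\int dW\,E$ are independent BMs, and
$$dW=dB^\parallel\,\nu^\top+dB^\perp E^\top .$$
Since $dX=|\rho(X)|\,dB^\parallel$, the trajectory $X(z)$ is measurable with respect to $B^\parallel$.

Let $\mathcal G$ be generated by $B^\parallel$ and the increments of $B^\perp$ on either side of $\Delta$. Then $G(z)\in\mathcal G$. Also $w_u$ is $\mathcal G$-measurable, because it is obtained by solving (4) between $u$ and $s$. Given $\mathcal G$, the vector $(w_uZ)^S$ is Gaussian. On $G(z)$ its covariance is
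$$\alpha_+^2|w_u|^2\int_\Delta\big(\mathrm I-\nu_r^S(\nu_r^S)^\top\big)dr\;\succeq\;\alpha_+^2\,\delta\,\epsilon\,|w_u|^2\,\mathrm I. \tag{7}$$

*A recursion.* We have $w_t=w_uJ_uK_t$. By (4) and BDG, $J_uK_t=\mathrm I\pm Z+R$ with $\|R\|_p=O(\epsilon)$, where the sign is that of $u-t$. Fix a small $\eta>0$. Outside an event of probability $O(\epsilon^9)$,
$$\epsilon^\eta\le|w_u|\le\epsilon^{-\eta},\qquad|Z|\le\epsilon^{1/2-\eta},\qquad|R|\le\epsilon^{1-\eta}.$$
Under these bounds, $|w^S_t|\le\epsilon$ implies both
$$|w_u^S|\le3\epsilon^{1/2-2\eta}\qquad\text{and}\qquad|(w_u\pm w_uZ)^S|\le2\epsilon^{1-2\eta}.$$
The first event belongs to $\mathcal G$. On $G(z)\cap\{|w_u|\ge\epsilon^\eta\}$, the second has conditional probability at most $C\epsilon^{9(1/2-3\eta)}$, by (7). Hence
$$p_a(\epsilon)\le C\epsilon^{9(1/2-3\eta)}\,p_{a/2}(3\epsilon^{1/2-2\eta})+O(\epsilon^9).$$
Iterate four times, starting from $p_{a/16}\le1$. As $\eta\to0$ the resulting exponent tends to $9\cdot15/16=8.4375$. So $p_a(\epsilon)=O(\epsilon^{8.43})$.

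*Covering.* A grid of mesh $\epsilon^{2.1}$ in $P_0\times I'\times I_a$ has $O(\epsilon^{-8.4})$ points. Suppose a triple to be excluded exists. The condition $G(z)$ is open in $z$, and $w$ is $0.49$-Hölder in $(z,s,t)$. So for every small $\epsilon$, some grid point satisfies $G$ and $|w^S|\le\epsilon$. This has probability $O(\epsilon^{0.03})$, and Fatou's lemma concludes. ∎

### A.5 Statistics that determine the weights

Let $Q_j=\{y:y_j=0,\ \tfrac12<y_l<2\text{ for }l\ne j\}$. For $y\in Q_j$ and $s<t$, let $\varsigma=\varsigma(s,t,y)$ be the last zero of $u\mapsto X^j_{s,u}(y)$ in $[s,t]$.

We first record a scaling limit. Let $B$ be a standard matrix BM on $[0,1]$. Put $g_u=\alpha_+e_j^\top B_uy$, and let $\bar\varsigma$ be the last zero of $g$. Let $\bar\Lambda_u$ be diagonal, with entry $\rho'(g_u)$ in position $j$ and $\alpha_+$ elsewhere. As $\delta=t-s\downarrow0$, jointly in law,
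$$\frac1{\sqrt\delta}\Big(W_{s,s+\delta u},\ X_{s,s+\delta u}(y)-y,\ \partial X_{s,s+\delta u}(y)-\mathrm I\Big)_{u\le1}\Rightarrow\Big(B_u,\ \alpha_+B_uy,\ \int_0^u dB\,\bar\Lambda\Big)_{u\le1},\qquad\frac{\varsigma-s}{\delta}\Rightarrow\bar\varsigma. \tag{8}$$
To see this, realize $B$ as the rescaled $W$. The second component converges uniformly in probability by Lemma A.1(b). Since $g_u\ne0$ for almost every $u$, the rescaled $\Lambda$ converges to $\bar\Lambda$ in measure. The third component then converges by (4) and BDG. Finally, the last zero is a continuous functional at almost every Brownian path.

Fix a finite set $\mathcal Y_j\subset Q_j$ which spans $e_j^\perp$ and contains $y^{(j)}=\mathbf 1-e_j$. The *statistics of $[s,t]$* are, for all $j$,
$$\operatorname{sign}X^j_{s,t}(y)\quad(y\in\mathcal Y_j),\qquad\operatorname{sign}\big(\partial_jX^j_{s,\varsigma}(y^{(j)})-X^l_{s,\varsigma}(y^{(j)})\big)\quad(l\ne j), \tag{9}$$
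where $\varsigma=\varsigma(s,t,y^{(j)})$.

**Lemma A.7.** *For rational $s<t$, the statistics of the rational subintervals of $[s,t]$ determine $W_{s,t}$.*

*Proof.* Let $\mathcal L$ be the space of square-integrable variables determined by these statistics. It is a closed, and hence weakly closed, subspace of $L^2$.

Choose one statistic in (9). By (8), on short intervals it converges in law to $\operatorname{sign}Z$, jointly with the rescaled $W$. For the two types we have, respectively,
$$Z=g_1,\qquad Z=\int_0^{\bar\varsigma}\rho'(g_u)\,dB_u^{jj}-\alpha_+\sum_{i\ne j}B^{li}_{\bar\varsigma}.$$
In both cases $Z\neq0$ almost surely. Put $A=\mathbb E[\operatorname{sign}(Z)B_1]$. We claim that $\langle A,W_{s,t}\rangle\in\mathcal L$.

Split $[s,t]$ into equal intervals $[s_i,s_i+\delta]$. The values $\zeta_i$ of the statistic on them are i.i.d. Hence $S=\sqrt\delta\sum_i(\zeta_i-\mathbb E\zeta_i)$ lies in $\mathcal L$ and is bounded in $L^2$. For a continuous deterministic matrix function $\varphi$, let
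$$\mathcal E=\exp\Big(\int_0^1\langle\varphi,dW\rangle-\frac12\int_0^1|\varphi|^2du\Big).$$
Its factor on the $i$-th interval is $1+\langle\varphi(s_i),W_{s_i,s_i+\delta}\rangle+o(\sqrt\delta)$ in $L^2$, uniformly in $i$. The remaining factors are independent of that interval and have mean one. Therefore
$$\mathbb E[S\mathcal E]\to\int_s^t\langle\varphi,A\rangle\,du=\mathbb E[\langle A,W_{s,t}\rangle\mathcal E].$$
Such exponentials span a dense subspace of $L^2$. So $S\to\langle A,W_{s,t}\rangle$ weakly, which proves the claim.

It remains to show that the matrices $A$ span $\mathbb R^{D\times D}$. The first type gives non-zero multiples of $e_jy^\top$. These span all matrices with zero diagonal.

For the second type, $g$ is independent of $B^{jj}$ and of row $l$. Given $g$, the variable $Z$ is thus centered Gaussian, with some standard deviation $\sigma>0$. The diagonal part of $A$ is $a\,e_je_j^\top-a'e_le_l^\top$, where
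$$a=\sqrt{2/\pi}\;\mathbb E\Big[\sigma^{-1}\!\int_0^{\bar\varsigma}\rho'(g_u)\,du\Big],\qquad a'=\sqrt{2/\pi}\;\mathbb E\big[\sigma^{-1}\alpha_+\bar\varsigma\big].$$
These numbers do not depend on $(j,l)$, and $a'\ne0$. Also $a\ne a'$, because $\alpha_-\neq\alpha_+$ and $g$ spends positive time below zero before $\bar\varsigma$. Suppose $d\in\mathbb R^D$ satisfies $ad_j=a'd_l$ for all $j\ne l$. As $D\ge3$ its entries are all equal, and so $d=0$. The diagonal parts therefore span all diagonal matrices. ∎

### A.6 Proof of Theorem 3.2

Let $\Omega_0$ be a set of probability one on which the following hold:

- Lemmas A.1–A.4 and A.6, for the flow started at every rational time and for every rational plane;
- the Borel identities given by Lemma A.7;
- for rational $(s,t,y)$, the equality of $X_{s,t}(y)$ with a fixed Borel function of $W|_{[0,t]}$.

Take $W,W',c,c'$ as in the theorem. Let $t_0$ be the largest time such that $W=W'$ on $[0,t_0]$. The two flows agree up to time $t_0$. We suppose $t_0<1$ and derive a contradiction.

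Fix $j$, and write $\bar z$ for $z$ with its $j$-th coordinate deleted. Define
$$U_0=\{\bar z\in(-2,2)^{D-1}:\text{at most one coordinate is}\le\tfrac12\},$$
$$U_1=\{\bar z\in(-3,3)^{D-1}:\text{at most one coordinate is}\le\tfrac14\}.$$
Both sets are open and star-shaped about $\mathbf 1$. Let
$$\Pi=\{y:y_j=0,\ \bar y\in U_0\}\supset Q_j,\qquad\mathcal Z=\{z:|z_j|\le1,\ \bar z\in\overline{U_1}\}\subset\mathcal O .$$

Choose a rational $r\le t_0$ and $t_1\in(t_0,1)$, both close to $t_0$. In Steps 1–4, $X_t$ means $X_{r,t}$. By Lemma A.1 we can arrange that, on $[r,t_1]\times\mathcal Z$ and for both flows,
$$|X_t(z)-z|<\tfrac18,\qquad|X_t^{-1}(z)-z|<\tfrac18,\qquad\partial_jX^j_t(z)>\tfrac12 .$$
In particular $X_t(z)$ and $X'_t(z)$ have at least $D-2\ge10$ positive coordinates there.

Since $X_{0,r}=X'_{0,r}$, we have $\langle c,X_{r,1}\rangle=\langle c',X'_{r,1}\rangle$ on $\mathcal O$. By Lemma A.5, the flows started at $r$ have the same set $\mathcal N$.

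**Step 1: matching the folds.** For $t\in[r,t_1]$ and $\bar z\in U_1$, exactly one point $\pi_t(\bar z)\in\mathcal Z$ above $\bar z$ satisfies $X^j_t=0$. It is continuous in $(t,\bar z)$ and $C^1$ in $\bar z$. Put
$$\Xi(t,\bar z)=\big(\pi_t(\bar z),[\nabla X^j_t(\pi_t(\bar z))]\big)\in\mathcal N,$$
and define $\Xi'$ likewise.

Let $\Sigma$ be the segment from $\mathbf 1$ to a rational point of $U_1$. The points above $\Sigma$ lie in a rational plane. By Lemma A.6, $\Xi$ and $\Xi'$ are injective on $[r,t_1]\times\Sigma$, and hence are homeomorphisms onto their images.

We claim that $\Xi'([r,t_1)\times\Sigma)$ is relatively open in $\mathcal N_\Sigma=\{(z,\ell)\in\mathcal N:\bar z\in\Sigma\}$. Let $(z_i,\ell_i)\in\mathcal N_\Sigma$ converge to $\Xi'(\tau,\bar z)$, with $\tau<t_1$. Write $\ell_i=[\nabla X'^{k_i}_{s_i}(z_i)]$, where $X'^{k_i}_{s_i}(z_i)=0$. By Lemma A.6, every limit point of $(s_i,k_i)$ equals $(\tau,j)$. So for large $i$ we have $k_i=j$, $s_i<t_1$ and $z_i\in\mathcal Z$. This proves the claim.

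Now $\Xi=\Xi'$ for $t\le t_0$. By the claim, there is $t_2\in(t_0,t_1)$ such that
$$\Xi(t,\mathbf 1)=\Xi'(\theta(t),\mathbf 1)$$
defines a continuous injection $\theta:[r,t_2]\to[r,t_1)$. It is the identity on $[r,t_0]$. In particular $\theta(r)=r$, so $\theta$ is increasing.

Fix $t\le t_2$. The set of $\bar z\in\Sigma$ with $\Xi(t,\bar z)=\Xi'(\theta(t),\bar z)$ is closed and contains $\mathbf 1$. Near any of its points, the claim gives $\Xi(t,\bar z)=\Xi'(\tau(\bar z),\bar z)$ with $\tau$ continuous. Lemma A.3, applied to $X'$ and the curve $\pi_t$, shows that $\tau$ is locally constant. The set is therefore also open, and equals $\Sigma$. Rational points are dense, so $\pi_t=\pi'_{\theta(t)}$ on $U_1$.

For $t\in[t_0,t_2]$ define $h_t=X'_{\theta(t)}\circ X_t^{-1}$. These maps are $C^1$ diffeomorphisms of $\mathcal O$, jointly continuous together with their Jacobians, and $h_{t_0}=\mathrm{id}$. They satisfy
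$$h_t^j=0\ \text{ on }\Pi,\qquad h_t\circ X_{s,t}=X'_{\theta(s),\theta(t)}\circ h_s. \tag{10}$$
Below we decrease $t_2$ finitely many times, to keep $h_t$ close to the identity in $C^1(\mathcal Z)$. In particular, on $\Pi$ we have $\nabla h_t^j=\lambda_t\,e_j$ with $\lambda_t(y)>0$.

Expand the second identity in (10) by Lemma A.1(b), using the continuity of $\partial h$. For $y\in\Pi$ and $t_*\in(t_0,t_2)$, we find that
$$h_t(y)-h_s(y)+\partial h_{t_*}(y)\,W_{s,t}\,\rho(y)-W'_{\theta(s),\theta(t)}\,\rho(h_{t_*}(y)) \tag{11}$$
is negligible at $t_*$.

**Step 2: $h_t$ preserves rays in $Q_j$.** In the $j$-th component of (11) the first two terms vanish. Apply Lemma A.2 to this component at $y$, at $\tilde y$, and to the sum of the two. The matrices $A'$ involved are non-zero, because $h_{t_*}(y)$ and $h_{t_*}(\tilde y)$ have a positive coordinate in common. It follows that $\theta$ is differentiable on $(t_0,t_2)$ with $\dot\theta>0$. By polarization, for all $y,\tilde y\in\Pi$,
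$$\langle\rho(h_t(y)),\rho(h_t(\tilde y))\rangle=\mu_t(y)\mu_t(\tilde y)\langle\rho(y),\rho(\tilde y)\rangle,\qquad\mu_t=\lambda_t\big/\sqrt{\dot\theta(t)} .$$
The set $\rho(\Pi)$ spans $e_j^\perp$. Hence there is an orthogonal map $O=O_t$ of $e_j^\perp$ with
$$\rho(h_t(y))=\mu_t(y)\,O\rho(y),\qquad y\in\Pi .$$
Since $\mu_t(y)=|\rho(h_t(y))|/|\rho(y)|$, we have $O_t\to\mathrm I$ as $t\downarrow t_0$.

Fix $k\ne j$ and $l\notin\{j,k\}$. Choose finitely many $y\in\Pi$ with $y_k=0$ such that the vectors $\rho(y)$ span $\{e_j,e_k\}^\perp$. For such $y$ and small $u$,
$$\frac{\rho(h^k_t(y+ue_k))}{\rho(h^l_t(y+ue_k))}=\frac{(O\rho(y))_k+O_{kk}\,\rho(u)}{(O\rho(y))_l+O_{lk}\,\rho(u)}.$$
For $O$ near $\mathrm I$, the right side is a smooth function of $\rho(u)$ with non-zero derivative. It is therefore not differentiable at $u=0$. The left side would be differentiable there if $h^k_t(y)\ne0$. Thus $h_t^k(y)=0$, and so $(O\rho(y))_k=0$.

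Consequently $O$ preserves $\{e_j,e_k\}^\perp$, and $Oe_k=\pm e_k$. This holds for every $k\neq j$ and $O$ is near $\mathrm I$, so $O=\mathrm I$. For $y\in Q_j$, all coordinates of $y$ and $h_t(y)$ other than the $j$-th are positive. Therefore
$$h_t(y)=\mu_t(y)\,y,\qquad y\in Q_j. \tag{12}$$

**Step 3: there is no time change.** Fix $y\in Q_j$ and a non-zero $\xi\perp y$. By (12), the first two terms of (11) are orthogonal to $\xi$. Lemma A.2 gives
$$|\partial h_t(y)^\top\xi|^2=\dot\theta(t)\,\mu_t(y)^2|\xi|^2 .$$
Differentiating (12) along $e_l$, for $l\ne j$, gives
$$\partial h_t(y)^\top\xi=\mu_t(y)\,\xi+\gamma(\xi)\,e_j$$
for a linear form $\gamma$ on $y^\perp$. Choosing $\xi$ in the kernel of $\gamma$ yields $\dot\theta(t)=1$. Thus $\theta$ is the identity.

The two displays now give $\gamma(\xi)\big(\gamma(\xi)+2\mu_t(y)\xi_j\big)=0$ on $y^\perp$. One of these linear forms must vanish identically. The second equals $\lambda_t(y)+\mu_t(y)>0$ at $\xi=e_j$. Hence $\gamma=0$, that is,
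$$\partial h_t(y)^\top\xi=\mu_t(y)\,\xi,\qquad y\in Q_j,\ \xi\perp y. \tag{13}$$

**Step 4: the statistics agree.** Let $t_0<s\le t<t_2$ and $y\in\mathcal Y_j$, and put $\tilde y=X_{s,t}(y)$. By (10), (12) and homogeneity,
$$h_t(\tilde y)=\mu_s(y)\,X'_{s,t}(y).$$
For $t_2$ close to $t_0$, the point $\tilde y$ lies in $Q_j+(-1,1)e_j$. There $h^j_t$ has the sign of the $j$-th coordinate, since it vanishes on $Q_j$ and $\partial_jh_t^j>0$. So $X^j_{s,t}(y)$ and $X'^j_{s,t}(y)$ have the same sign. The statistics of the first type therefore agree, and so do the last zeros $\varsigma$.

Now suppose $t$ is a zero, so that $\tilde y\in Q_j$. Then $\mu_t(\tilde y)X_{s,t}(y)=\mu_s(y)X'_{s,t}(y)$. The gradient $\nabla X'^j_{s,t}$ is constant along rays, and by Euler's identity $\nabla X'^j_{s,t}(y)\perp y$. Differentiate the $j$-th component of the second identity in (10), and use (13) on both sides. This gives
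$$\mu_t(\tilde y)\,\nabla X^j_{s,t}(y)=\mu_s(y)\,\nabla X'^j_{s,t}(y).$$
So the pair $\big(X_{s,t}(y),\nabla X^j_{s,t}(y)\big)$ is a positive multiple of its primed version. The statistics of the second type agree as well.

**Conclusion.** Take the smallest $t_2$ over all $j$. By Lemma A.7, $W_{s,t}=W'_{s,t}$ for all rational $s<t$ in $(t_0,t_2)$. By continuity $W=W'$ on $[0,t_2]$, which contradicts the choice of $t_0$. Hence $W=W'$ on $[0,1]$. Finally $c=c'$, because $X_{0,1}(\mathcal O)=\mathcal O$ is open. ∎

### A.7 Proof of Theorem 3.1

The biases will be recovered through the following lemma. Put $p_t(z)=K_t(z)^\top J_1(z)^\top c$.

**Lemma A.8.** *Almost surely the following holds for all $c\ne0$ and $k\in L^2([0,1];\mathbb R^D)$. If $\int_0^1\langle p_t(z),k_t\rangle\,dt$ is constant in $z\in\mathcal O$, then $k=0$.*

*Proof.* With $F=\langle c,X_1\rangle$, the definition of $M$ gives
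$$p_t(z+\epsilon v)^\top-p_t(z)^\top=\nabla F(z)^\top(M_1-M_t)\,K_t(z+\epsilon v).$$
The integral of this row vector against $k_t\,dt$ is zero. Square that integral and integrate it against $\epsilon^{-1}\chi^2dz$, where $\chi\in C_c(\mathcal O)$. By the bound in Lemma A.4, we may replace $K_t(z+\epsilon v)$ by $K_t(z)$ and pass to the limit under the two time integrals. Then (6) gives
$$\int_\Gamma\chi^2|p_u|^2\Big\langle n,\int_0^uK_tk_t\,dt\Big\rangle^2dm_v=0 .$$
Let $Y_u(z)=J_u(z)\int_0^uK_t(z)k_t\,dt$. Summing over a basis of vectors $v$ and using continuity, we obtain
$$Y^j_u(z)=0\quad\text{whenever}\quad X^j_u(z)=0. \tag{14}$$

Fix $j$, $y=y^{(j)}$ and $s<1$, and let $t_N=\varsigma(s,s+1/N,y)$. Let $V_N$ be the projection of $\nabla X^j_{s,t_N}(y)/\sqrt{t_N-s}$ on $e_j^\perp$, with $V_N=0$ if $t_N=s$. By (8), $V_N$ converges in law to $\alpha_+(B^{jl}_{\bar\varsigma})_{l\neq j}/\sqrt{\bar\varsigma}$. This is a Gaussian vector with support $\{e_j,y\}^\perp$.

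Any open ball meeting this subspace is thus visited by infinitely many $V_N$ with positive probability. By Blumenthal's zero-one law the probability is one. So almost surely every point of $\{e_j,y\}^\perp$ is a cluster point of $(V_N)$. By Fubini's theorem, almost surely this holds for almost every $s$.

Take such an $s$ which is also a Lebesgue point of $k$, and put $z=X_s^{-1}(y)$. As $t\downarrow s$,
$$Y_t(z)=\partial X_{s,t}(y)\,Y_s(z)+(t-s)(k_s+o(1)).$$
By (14), $Y_s^j=Y^j_{t_N}=0$. Hence
$$\langle\nabla X^j_{s,t_N}(y),Y_s\rangle=-(t_N-s)(k^j_s+o(1)). \tag{15}$$
Divide by $\sqrt{t_N-s}$ and pass to cluster points. This shows that $Y_s$ is orthogonal to $\{e_j,y\}^\perp$. As $Y_s^j=0$, it is a multiple of $y$. By Euler's identity the left side of (15) is then zero, so $k^j_s=0$. This holds for every $j$ and almost every $s$. ∎

*Proof of Theorem 3.1.* Fix $z\in\mathcal O$ and write $X_t=X_t(z)$. Let $\beta(X_t)$ be the vector with entries $\beta_+$ or $\beta_-$, according to the signs of the coordinates of $X_t$. Let $u$ solve
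$$du_t=dW_t\big(\Lambda_tu_t+\beta(X_t)\big)+db_t,\qquad u_0=0 .$$
The process $u^R_t=x_t(Rz)-RX_t$ solves
$$du^R=dW\big(\psi(RX+u^R)-\rho(RX)\big)+db .$$
Since $\psi-\rho$ is bounded, the quantity $\psi(RX+u)-\rho(RX)-\Lambda u-\beta(X)$ is bounded by $C(1+|u|)$. As $R\to\infty$ it tends to zero wherever no coordinate of $X$ vanishes, which by (5) is almost everywhere. The Itô isometry, the Lipschitz property of $\psi$ and Gronwall's inequality give $u_1^R\to u_1$ in $L^2$. Thus, in probability,
$$f(Rz)=R\langle c,X_1(z)\rangle+\langle c,u_1\rangle+c_0+o(1). \tag{16}$$

The leading term, at rational $z$, shows that $f$ determines the function $\langle c,X_1\rangle$ on $\mathcal O$. Theorem 3.2, applied to two conditionally independent copies, shows that $f$ determines $(W,c)$.

Next, $u_1=u_1^0+J_1\int_0^1K_t\,db_t$, where $u^0$ is the solution with $b=0$ and is a function of $W$. By (16), $f$ therefore determines
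$$\int_0^1\langle p_t(z)-p_t(z'),db_t\rangle$$
for all rational $z,z'\in\mathcal O$. Given $(W,c)$ these are Wiener integrals of $b$. By Lemma A.8 and continuity in $z$, their integrands span a dense subspace of $L^2([0,1];\mathbb R^D)$. The Gram–Schmidt procedure, which is measurable in $(W,c)$, then yields the coefficients of $b$ in an orthonormal basis. So $f$ determines $b$, and then $c_0$.

Finally let $\psi$ be real-analytic. By the identity theorem it suffices to show that $x_1$ is almost surely real-analytic. For each integer $R$ choose $\psi_R\in C_c^\infty(\mathbb C)$ which is holomorphic near $[-R,R]$ and equals $\psi$ on that interval. By (K), equation (2) with $\psi_R$ generates a smooth flow on $\mathbb C^D$.

Consider the open set of initial points whose trajectories stay in the region of holomorphy. There the antiholomorphic derivative of the flow solves a homogeneous linear equation started at zero. It therefore vanishes, first at rational points and then everywhere by continuity. For large $R$, any given real $z$ has a complex neighborhood inside this set, and on the real points of that neighborhood the flow coincides with $x$. ∎

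### A.8 Proof of Theorem 3.3

We return to the original normalization, and build all depths from the same $W,b,c,c_0,z_i,\varepsilon_i$.

We first check convergence. Put $\xi_t=\Delta W_t\,\psi(x^L_t)+\Delta b_t$. Recursion (1) is the Euler scheme for (2), with the perturbation $\phi(\xi_t)-\xi_t$ added at each step. Modify the recursion by discarding every perturbation of norm larger than $L^{-1.1}$. The remaining ones sum to at most $L^{-0.1}$. The usual Gronwall estimate then shows that the modified scheme converges to $x$ in $L^2$, uniformly in time.

With probability tending to one, $\max_t|\xi_t|\le L^{-0.4}$ along the modified scheme. The perturbations are then $O(L^{-1.2})$ and none is discarded. Hence, in probability, $\Theta^L\to\Theta^\infty$ and each observation converges to its value at $L=\infty$.

At $L=\infty$, the law of large numbers shows that the infinite data sequence determines the integral of $f\,dP_Z$ over each rational ball. By continuity it determines $f$ on the support of $P_Z$. By Theorem 3.1 it determines $\Theta^\infty$.

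This variable takes values in a separable Banach space. It is therefore a limit in probability of continuous functions of finitely many observations. Write $\mathcal D^L$ for the first $n_0$ observations at depth $L$, and choose $n_0$ and a continuous map $T$ with
$$\Pr\big(\|T(\mathcal D^\infty)-\Theta^\infty\|>\epsilon/4\big)\le\epsilon/4 .$$
By the convergence above, there is $L_0$ such that, for $L_0\le L\le\infty$,
$$\Pr\big(\|T(\mathcal D^L)-\Theta^L\|>\epsilon/2\big)\le\epsilon/2 .$$
For every $n\ge n_0$, the pair $(\mathcal D^L,\widetilde\Theta^L_n)$ has the same law as $(\mathcal D^L,\Theta^L)$. The same bound thus holds for $\widetilde\Theta^L_n$. The triangle inequality gives the result with $N=\max(n_0,L_0)$. ∎

## B Related work

The model and its diffusion limit are due to Peluchetti and Favaro (2020). Hayou (2023) and Marion et al. (2025) treat Lipschitz activations. The computation of $\log|\rho(X)|$ in Lemma A.1 follows Hayou's for ReLU.

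At finite depth, Fefferman (1994) identifies generic tanh networks from their complex singularities. Rolnick and Kording (2020) reconstruct ReLU networks from the boundaries of their linear regions. Grigsby et al. (2023) and Grillo and Montúfar (2026) construct open sets of identifiable ReLU parameters. Dahlgren et al. (2026) prove generic identifiability for polynomial ResNets. We take the idea of working with folds from the ReLU literature. Here the folds form a continuum and must first be detected and separated.

In stochastic analysis, Bailleul and Diehl (2015) recover a rough driver from the increments of its flow over all short time intervals. We observe only one scalar projection of the terminal map. Le Jan and Qian (2013) and Boedihardjo et al. (2016) recover a path from all its iterated integrals. Their theorems do not apply directly, since the commuting example of Section 3.4 shows that the terminal map of (2) does not in general encode these integrals.

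Several of our tools adapt known ideas. The measure in Lemma A.5 is a finite-difference analogue of a microlocal defect measure (Gérard, 1991). Lemma A.2 is in the spirit of true roughness (Friz and Shekhar, 2013), and it reads time from oscillation counts as in Chacon et al. (1981). The passage from identifiability to posterior consistency at $L=\infty$ is the argument of Doob (1949).
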